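# A STAIRCASE LAW FOR THE BIAS OF BINNING: REVERSIBLE DIFFUSIONS ON THE TORUS AT SHORT SAMPLING INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binning method estimates eigenpairs of a diffusion operator from the matrix of transition probabilities between $M$ subsets of the state space. It overestimates decay rates if the sampling interval $\tau$ is short. We ask how small this bias can be made if the bins may have any shape. We consider smooth, uniformly elliptic, reversible diffusions on the torus of dimension $d\ge2$, with infinite data and $\tau\to0$. Let $2\le r\le d-1$ and $\tau^{-r/2}\ll M\ll\tau^{-(r+1)/2}$. We construct partitions for which, in the limit, all eigenspaces are recovered and every eigenvalue is multiplied by $(d-1)/(r-1)$. We prove that no sequence of partitions achieves a smaller factor for all eigenvalues simultaneously. If $M\ll\tau^{-1}$, no finite factor can be achieved for all of them.

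Thus, in this setting, $o(\tau^{-d/2})$ bins never suffice to recover the whole spectrum, whatever their shape. On the other hand, in every dimension any $M\gg\tau^{-1}$ suffices to recover it up to a known rescaling of time.

**Key words.** diffusion process, generator, binning, Markov state model, discretization error, null Lagrangian, laminate

**AMS subject classifications.** 62M05, 60J60, 47A75, 35B27, 35P20, 49J45

## 1. Introduction.

Markov chains on finitely many cells are a common tool for extracting slow dynamics from timeseries. Let $X_t$ be a diffusion with generator $\mathscr L$, observed at intervals of length $\tau$. One divides the state space into bins $\Omega_1,\dots,\Omega_M$ and counts transitions, so as to estimate

$$p_{ij}=\mathbb P(X_{t+\tau}\in\Omega_j\mid X_t\in\Omega_i).\tag{1.1}$$

The eigenvalues $\Lambda_k^g$ of this matrix give approximations

$$\lambda_k^g=\tau^{-1}\log\Lambda_k^g\tag{1.2}$$

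of the eigenvalues $\lambda_k$ of $\mathscr L$. Crommelin and Vanden-Eijnden [5] use this *binning method* as the first step of a procedure for inferring the drift and diffusion of $X_t$.

The method has a bias that does not disappear with more data. In [5, table 1], ten bins and $\tau=0.01$ turn the eigenvalue $-1$ of an Ornstein-Uhlenbeck process into $-3.35$. It is pointed out in [5, section 3.2] that bins must shrink together with $\tau$, and that their number can therefore become intractable for multivariate processes. The error bounds in [17, 7, 19] quantify this. For cubes of side $h$ they give $\lambda_k^g-\lambda_k=O(h^2/\tau)$, so that $M\gg\tau^{-d/2}$ bins are sufficient in dimension $d$.

However, bins need not be cubes. For a single eigenvalue, bins that follow the level sets of the eigenfunction largely remove the dependence on dimension [6]. Inference of $\mathscr L$ uses many eigenpairs at once, and this suggests the following question. *Given $M$ and $\tau$, how accurately can the best partition reproduce the leading eigenvalues?*

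In this paper we answer the question for smooth, uniformly elliptic, reversible diffusions on the torus $\mathbb T^d$, $d\ge2$, with infinite data. We measure the bias by the largest of the ratios $\lambda_k^g/\lambda_k$, $2\le k\le K$, and minimize it over all measurable partitions with at most $M$ bins. As first $\tau\to0$ and then $K\to\infty$, the minimum behaves as follows.

| number of bins | best factor |
|---|---|
| $M\ll\tau^{-1}$ | $\infty$ |
| $\tau^{-r/2}\ll M\ll\tau^{-(r+1)/2}$, with $2\le r\le d-1$ | $(d-1)/(r-1)$ |
| $M\gg\tau^{-d/2}$ | $1$ |

Only the last row follows from the bounds just mentioned. The factor is a step function of the exponent of $M$, and it does not depend on the coefficients of $\mathscr L$. For $d=4$ its successive values are $\infty$, $3$, $3/2$ and $1$. Moreover, in the middle row there are optimal partitions that recover all eigenspaces and multiply all eigenvalues by the same number.

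We know of no earlier lower bound of this kind that is valid for all partitions. The state counts in [1] concern a different problem, in which the chain is freely designed and must reproduce two modes exactly.

The proofs draw on several ideas from the calculus of variations. The constant $(d-1)/(r-1)$ comes from the inequality that Lin [15] used to show that $x/|x|$ minimizes energy. We turn it into a trace bound, in the manner of Tartar's bounds for composites [18]. Sobolev maps with gradients of low rank were constructed in [16, 9, 14]. Our bins come from a laminate of the type used in [9, 14], chosen to have the optimal second moment and followed by a Federer-Fleming projection [10]. The stopping-time argument that links the number of bins to a rank is modelled on work of Jones [13] and of Azzam and Schul [2].

Section 2 fixes the setting and section 3 states the results. In section 4 we prove the lower bound, and in section 5 we construct optimal bins. Section 6 discusses consequences for inference and an example. We conclude in section 7. The proof of one proposition is given in the appendix.

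## 2. Mathematical preliminaries.

Throughout, $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and

$$\mathscr Lf=\frac1{2\rho}\nabla\cdot(\rho\,a\nabla f).\tag{2.1}$$

Here $\rho$ is a smooth positive probability density and $a$ is a smooth field of symmetric positive definite matrices. We write $\sigma=a^{1/2}$, $\mu=\rho\,dx$ and $P_t=\exp(t\mathscr L)$. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The eigenvalues of $\mathscr L$ are $0=\lambda_1>\lambda_2\ge\lambda_3\ge\dots$, with real orthonormal eigenfunctions $\phi_k$. We use $|\cdot|$ for Lebesgue measure and for the Euclidean and Frobenius norms. The value of a constant $C$ may change from line to line.

We need the two quadratic forms

$$\mathscr E(f)=\tfrac12\int|\sigma\nabla f|^2d\mu,\qquad\mathscr E_\tau(f)=\tau^{-1}\langle f-P_\tau f,f\rangle.\tag{2.2}$$

For $x\ge0$ we have $xe^{-x}\le1-e^{-x}\le\min(x,1)$ and $(1-e^{-x/2})^2\le1-e^{-x}$. Expansion in eigenfunctions therefore gives

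$$\mathscr E_\tau(f)\le\mathscr E(f),\qquad\mathscr E_\tau(f)\le\tau^{-1}\|f\|^2,\tag{2.3a}$$

$$\mathscr E(P_{\tau/2}f)\le\mathscr E_\tau(f),\qquad\|f-P_{\tau/2}f\|^2\le\tau\,\mathscr E_\tau(f).\tag{2.3b}$$

A *partition* is a finite family of disjoint measurable sets of positive measure that cover $\Omega$ up to a null set. We work with the exact stationary probabilities (1.1), so there is no sampling error. The matrix $(p_{ij})$ represents the compression of $P_\tau$ to the step functions on the partition. It has eigenvalues $1=\Lambda_1^g\ge\Lambda_2^g\ge\dots>0$, and its eigenvectors define orthonormal step functions $\phi_k^g$. We have

$$\mathscr E_\tau\Big(\sum_kc_k\phi_k^g\Big)=\sum_ke_kc_k^2,\qquad e_k=\frac{1-\Lambda_k^g}{\tau}.\tag{2.4}$$

If $k$ exceeds the number of bins we put $\Lambda_k^g=0$ and $\lambda_k^g=-\infty$. By the min-max principle, $\lambda_k^g/\lambda_k\ge1$ for $k\ge2$.

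Limits are taken along sequences $\tau=\tau_n\to0$ and $M=M_n$, with one partition for each $n$. The index $n$ is often omitted. A sequence of partitions is *convergent* if $\lambda_k^g\to\lambda_k^\infty\in[-\infty,0]$ for every $k$, or equivalently $e_k\to|\lambda_k^\infty|$. Every sequence has a convergent subsequence.

If $\lambda_k^\infty$ is finite, then by (2.3b) the functions $w_k=P_{\tau/2}\phi_k^g$ are bounded in $H^1$ and $\|w_k-\phi_k^g\|=O(\sqrt\tau)$. Along a further subsequence we thus have, for all such $k$,

$$w_k\rightharpoonup u_k\ \text{ in }H^1,\qquad\phi_k^g\to u_k\ \text{ in }L^2.\tag{2.5}$$

The $u_k$ are orthonormal, and $\mathscr E(u_k)\le|\lambda_k^\infty|$.

Finally, for a $d\times d$ matrix $F$ let $J(F)=(\operatorname{tr}F)^2-\operatorname{tr}(F^2)$. This is a linear combination of $2\times2$ minors, and

$$J(F)\le(r-1)|F|^2\qquad\text{if }\operatorname{rank}F\le r,\quad r\ge1.\tag{2.6}$$

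Indeed, in a suitable orthonormal basis only the first $r$ rows of $F$ are nonzero. Then $J(F)$ is the sum of $F_{ii}F_{jj}-F_{ij}F_{ji}$ over distinct $i,j\le r$, and (2.6) follows from $2|xy|\le x^2+y^2$.

## 3. The best bias for a given number of bins.

We define

$$\kappa_r=\frac{d-1}{r-1}\quad(2\le r\le d),\qquad\kappa_1=\infty.\tag{3.1}$$

The first theorem limits what any partition can do.

**THEOREM 1.** *Let $1\le r\le d-1$ and $M\tau^{(r+1)/2}\to0$. Every convergent sequence of partitions with at most $M$ bins satisfies*

$$\liminf_{k\to\infty}\frac{\lambda_k^\infty}{\lambda_k}\ge\kappa_r.\tag{3.2}$$

*If $r\ge2$ and (3.2) is an equality, then $\lambda_k^\infty/\lambda_k\ge\kappa_r$ for every $k\ge2$.*

The second statement describes a trade-off. If even one eigenvalue is estimated with a factor below $\kappa_r$, then all but finitely many are estimated with a factor above it. The next theorem shows that the bound is attained.

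**THEOREM 2.** *Let $2\le r\le d$ and $M\tau^{r/2}\to\infty$. There are partitions with at most $M$ bins, whose largest bin diameter tends to zero, such that for every $k$*

$$\lambda_k^g\to\kappa_r\lambda_k,\qquad\operatorname{dist}_{L^2}\big(\phi_k^g,\ker(\mathscr L-\lambda_k)\big)\to0.\tag{3.3}$$

To combine the two, let $\beta_K(M,\tau)$ be the infimum of $\max_{2\le k\le K}\lambda_k^g/\lambda_k$ over all partitions with at most $M$ bins.

**COROLLARY 3.** *Let $1\le r\le d$. Assume $M\tau^{r/2}\to\infty$ if $r\ge2$, and assume $M\tau^{(r+1)/2}\to0$ if $r\le d-1$. Then*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\beta_K(M_n,\tau_n)=\lim_{K\to\infty}\limsup_{n\to\infty}\beta_K(M_n,\tau_n)=\kappa_r.$$

*Proof of corollary 3.* The limits in $K$ exist by monotonicity. The upper bound is trivial for $r=1$ and follows from theorem 2 otherwise. The lower bound is trivial for $r=d$.

Suppose the lower bound fails for some $r\le d-1$. Then there are $\kappa'<\kappa_r$, indices $n_K\to\infty$, and partitions for these indices with $\lambda_k^g/\lambda_k\le\kappa'$ for $2\le k\le K$. A convergent subsequence contradicts (3.2). □

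## 4. Lower bound for arbitrary partitions.

At spatial resolution $\sqrt\tau$, a set of $M\ll\tau^{-(r+1)/2}$ points is too small to fill anything of dimension $r+1$. We show that step functions with so few values obey a limiting form of (2.6). This forces a lower bound on the effective diffusion tensor of the binned process, which Weyl's law converts into (3.2).

### 4.1. Maps with few values.

The following proposition is proved in appendix A. It assumes no bound on the rank of $Dw_n$.

**PROPOSITION 4.** *Let $1\le r\le d-1$ and $w_n\rightharpoonup w$ in $H^1(\Omega;\mathbb R^d)$. Let $\Sigma_n\subset\mathbb R^d$ be a union of at most $M_n$ balls of radius $\epsilon_n$, and assume*

$$M_n\epsilon_n^{r+1}\to0,\qquad|\{x:w_n(x)\notin\Sigma_n\}|\to0.\tag{4.1}$$

*If the measures $|Dw_n\,\sigma|^2\mu$ converge weakly to $\nu$, then the absolutely continuous part of $\nu$ satisfies*

$$(r-1)\frac{d\nu}{d\mu}\ge J(Dw\,\sigma)\quad\text{a.e.}$$

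### 4.2. The limiting diffusion tensor.

**PROPOSITION 5.** *Under the assumptions of theorem 1, let the $u_k$ be as in (2.5). There is a measurable field $\Theta$ of symmetric $d\times d$ matrices, with eigenvalues $\theta_i\in[0,1]$, that has the following properties.*

*(a) For every $\delta>0$ and every finite linear combination $f=\sum c_ku_k$,*

$$\tfrac12\int\sigma\nabla f\cdot(\Theta+\delta I)^{-1}\sigma\nabla f\,d\mu\le\sum_k|\lambda_k^\infty|c_k^2.\tag{4.2}$$

*(b) Almost everywhere,*

$$\sum_{i:\,\theta_i>0}\frac{\theta_i}{r-1+\theta_i}\le1.\tag{4.3}$$

*(c) Almost everywhere, $\det\Theta\le\kappa_r^{-d}$. For $r\ge2$, equality holds only where $\Theta=\kappa_r^{-1}I$.*

*Proof of proposition 5.* Along a subsequence, the measures $(\sigma\nabla w_k\cdot\sigma\nabla w_l)\,\mu$ converge weakly for all $k,l$ with finite $\lambda_k^\infty,\lambda_l^\infty$. Let $\Gamma_{kl}$ be the densities, with respect to $\mu$, of the absolutely continuous parts of the limits.

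Fix $K$ with $\lambda_K^\infty$ finite. Put $\Gamma=(\Gamma_{kl})_{k,l\le K}$, and let $H$ be the $K\times d$ matrix with rows $(\sigma\nabla u_k)^T$. Weak lower semicontinuity, together with (2.3b) and (2.4), gives

$$\Gamma\ge HH^T\ \text{ a.e.},\qquad\tfrac12\int c\cdot\Gamma c\,d\mu\le\sum_{k\le K}|\lambda_k^\infty|c_k^2.\tag{4.4}$$

Let $B$ be a constant $d\times K$ matrix. The map $B(\phi_1^g,\dots,\phi_K^g)^T$ takes at most $M$ values, and it is within $O(\sqrt\tau)$ of $B(w_1,\dots,w_K)^T$ in $L^2$. Choose $\epsilon$ with $\epsilon/\sqrt\tau\to\infty$ and $M\epsilon^{r+1}\to0$. By Chebyshev's inequality, the second map satisfies (4.1). Proposition 4 yields

$$(r-1)\operatorname{tr}(B\Gamma B^T)\ge J(BH).\tag{4.5}$$

Taking rational $B$ first, we see that at almost every point (4.5) holds for all $B$.

Define $\Theta_K=H^T\Gamma^+H$, where $\Gamma^+$ is the pseudoinverse. By (4.4) the range of $H$ lies in that of $\Gamma$, so that

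$$\zeta\cdot\Theta_K\zeta=\sup_{c\in\mathbb R^K}\big(2\,c\cdot H\zeta-c\cdot\Gamma c\big).\tag{4.6}$$

This formula and (4.4) show that $0\le\Theta_K\le I$ and that $\Theta_K$ increases with $K$. Let $\Theta$ be its limit, or its last value if only finitely many $\lambda_k^\infty$ are finite.

For (a), put $\xi=H^Tc=\sigma\nabla f$ and $\zeta=(\Theta+\delta I)^{-1}\xi$. By (4.6),

$$c\cdot\Gamma c\ge2\,\xi\cdot\zeta-\zeta\cdot(\Theta+\delta I)\zeta=\xi\cdot(\Theta+\delta I)^{-1}\xi.$$

Now integrate and use (4.4).

For (b), let $\theta_i$ temporarily denote the eigenvalues of $\Theta_K$. Let $Y$ be the symmetric matrix with the same eigenvectors and with eigenvalues $y_i=(r-1+\theta_i)^{-1}$ if $\theta_i>0$, and $y_i=0$ otherwise. Take $B=YH^T\Gamma^+$. Then $BH=Y\Theta_K$ and $B\Gamma B^T=Y\Theta_KY$, so (4.5) reads

$$\sum_iy_i^2\theta_i(r-1+\theta_i)\ge\Big(\sum_iy_i\theta_i\Big)^2.$$

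The left side equals $\sum y_i\theta_i$, so this sum is at most $1$. This is (4.3) for $\Theta_K$. The left side of (4.3) is lower semicontinuous in the matrix, so the inequality also holds for $\Theta$.

For (c), if $r=1$ then (4.3) says that $\Theta$ has rank at most one, and so $\det\Theta=0$. If $r\ge2$ we may assume that all $\theta_i>0$. Put $b_i=\theta_i/(r-1+\theta_i)$. Then

$$1-b_i\ge\sum_{j\ne i}b_j\ge(d-1)\prod_{j\ne i}b_j^{1/(d-1)}.$$

Multiplying over $i$ and using $\theta_i=(r-1)b_i/(1-b_i)$ gives $\det\Theta\le\kappa_r^{-d}$. Here $d\ge3$, so equality forces all $b_i=1/d$. This means that all $\theta_i=1/\kappa_r$. □

### 4.3. From the tensor to the eigenvalues.

We use Weyl's law for measurable coefficients, due to Birman and Solomyak [4] (see also [3]). Let $A$ be a measurable field of positive definite matrices with $A$ and $A^{-1}$ bounded. Then the $k$-th eigenvalue of the form $\frac12\int\nabla f\cdot A\nabla f\,d\mu$ in $L^2(\mu)$ is asymptotic to

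$$c_d\,k^{2/d}\Big(\int_\Omega(\det A)^{-1/2}dx\Big)^{-2/d},\tag{4.7}$$

where $c_d$ depends only on $d$. The periodic case follows by bracketing between the Dirichlet and Neumann problems on the unit cube.

*Proof of theorem 1.* We may assume that all $\lambda_k^\infty$ are finite, since otherwise the left side of (3.2) is infinite. By (4.2) and the min-max principle, $|\lambda_k^\infty|$ is at least the $k$-th eigenvalue of the form with $A=\sigma(\Theta+\delta I)^{-1}\sigma$. Apply (4.7) to this $A$ and to $A=a$, and then let $\delta\to0$. We obtain

$$\liminf_{k\to\infty}\frac{\lambda_k^\infty}{\lambda_k}\ge\Big(\int(\det\Theta)^{1/2}dV\Big)^{-2/d},$$

where $V$ is the probability measure proportional to $(\det a)^{-1/2}dx$. Proposition 5(c) now gives (3.2).

If $r\ge2$ and equality holds in (3.2), then $\Theta=\kappa_r^{-1}I$ a.e. Letting $\delta\to0$ in (4.2) gives

$$\kappa_r\,\mathscr E\Big(\sum_kc_ku_k\Big)\le\sum_k|\lambda_k^\infty|c_k^2.\tag{4.8}$$

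By the min-max principle, $\kappa_r|\lambda_k|\le|\lambda_k^\infty|$ for every $k$. □

## 5. Construction of optimal bins.

We first collapse $\Omega$ onto an $r$-dimensional set by a map close to the identity. The bins are then the preimages of small cubes. Such a map must stretch some directions in order to collapse others, and $\kappa_r$ is the cost of this stretching. For instance, on the unit ball in dimension $d\ge3$, the energy of $x/|x|$ is $\kappa_{d-1}$ times that of the identity.

### 5.1. Collapsing the torus.

**LEMMA 6.** *Let $2\le r\le d$ and $0<\delta<1$. There is a map $\Xi(x)=x+\psi(x)$ of $\Omega$, with $\psi\in H^1(\Omega;\mathbb R^d)$ and $|\psi|\le C\delta$, such that:*

*(i) for every $h$ with $1/h\in\mathbb N$, the values of $\Xi$ outside a null set meet at most $C_\delta h^{-r}$ cubes of the grid of mesh $h$;*

*(ii) $\mathscr E(f\circ\Xi)\le\kappa_r\mathscr E(f)+C\delta\|f\|_{C^2}^2$ for every smooth $f$.*

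*The constant $C$ does not depend on $\delta$ or $f$.*

*Proof of lemma 6.* For $r=d$ take the identity. Now let $r\le d-1$.

*Step 1: a random matrix.* Let $T_1,\dots,T_d$ be independent exponential variables of mean one, and let $T$ be the $(r+1)$-th largest. Then $T$ is a sum of independent exponential variables with rates $r+1,\dots,d$. Since $r\ge2$,

$$\mathbb E\,e^{2T}=\prod_{j=r+1}^d\frac j{j-2}=\frac{d(d-1)}{r(r-1)},\qquad\mathbb P(T>t)\le\binom d{r+1}e^{-(r+1)t}.\tag{5.1}$$

Fix $t>0$ and an integer $N$, and put $\eta=t/N$. Start $d$ clocks $t_i$ at zero and advance them by $\eta$, one at a time, in cyclic order. Consider the diagonal matrix with entries $e^{t_i}\mathbf 1_{\{T_i>t_i\}}$. Stop as soon as it has rank $r$, or when all clocks have reached $t$, and call the final matrix $S$.

The initial matrix is $I$. Each move changes at most one entry, multiplying it by $e^\eta$ with conditional probability $e^{-\eta}$ and by zero otherwise. Each nontrivial move thus splits a matrix into two whose difference has rank one, while preserving the mean. A law obtained from $I$ by finitely many such splittings is called a laminate of finite order with barycenter $I$.

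We have $|S|\le L:=\sqrt d\,e^t$, and $\operatorname{rank}S>r$ only if $T>t$. As $N\to\infty$, the entry $S_{ii}$ tends almost surely to $e^{\min(T,t)}\mathbf 1_{\{T_i>\min(T,t)\}}$. By dominated convergence, symmetry and (5.1),

$$\lim_{t\to\infty}\lim_{N\to\infty}\mathbb E\,S_{ii}^2=\frac rd\,\mathbb E\,e^{2T}=\kappa_r.$$

Since $r+1>2$, we can therefore choose $t$ and $N$ so that

$$\mathbb E\,SS^T\le(\kappa_r+\delta)I,\qquad L^2\,\mathbb P(\operatorname{rank}S>r)\le\delta.\tag{5.2}$$

*Step 2: a map of the cube.* We use the following standard result [14, lemma 2.2]. Let $\sum p_j\delta_{S_j}$ be a laminate of finite order with barycenter $I$, and let $\varepsilon>0$. Then there is a Lipschitz map $\Phi$ on $[0,1]^d$ with these properties:

- it equals the identity on the boundary;
- it is affine on each of countably many disjoint open sets that together have full measure;
- $|D\Phi|\le\max_j|S_j|$, and $|\{D\Phi=S_j\}|$ lies between $(1-\varepsilon)p_j$ and $(1+\varepsilon)p_j$.

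Apply this to the law of $S$ with $\varepsilon=\delta/L^2$. Let $U_0$ be the union of the open pieces on which $D\Phi$ has rank at most $r$. By (5.2),

$$\int_{[0,1]^d}D\Phi\,D\Phi^Tdx\le(\kappa_r+C\delta)I,\qquad L^2\,|[0,1]^d\setminus U_0|\le2\delta.\tag{5.3}$$

*Step 3: adapting to $a$.* By Vitali's covering theorem there are finitely many disjoint parallelepipeds

$$W_j=x_j+s_j\sigma_j[0,1]^d,\qquad\sigma_j=\sigma(x_j),$$

of diameter at most $\delta/L^3$, that cover $\Omega$ up to measure $\delta/L^2$. Define

$$\Psi(x)=x_j+s_j\sigma_j\,\Phi\big(s_j^{-1}\sigma_j^{-1}(x-x_j)\big)\quad\text{on }W_j,$$

and $\Psi(x)=x$ elsewhere. Then $\Psi$ is $CL$-Lipschitz and $|\Psi(x)-x|\le C\delta/L^2$. On $W_j$ we have

$$D\Psi\,a(x_j)\,D\Psi^T=\sigma_j\,D\Phi\,D\Phi^T\sigma_j.$$

By (5.3), the mean of this matrix over $W_j$ is at most $(\kappa_r+C\delta)a(x_j)$. Replacing $\rho$, $a$ and $(\nabla f)\circ\Psi$ by $\rho(x_j)$, $a(x_j)$ and $\nabla f(x_j)$ changes the energy density by at most $C\delta\|f\|_{C^2}^2$. Since also $\kappa_r\ge1$, we obtain

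$$\mathscr E(f\circ\Psi)\le\kappa_r\mathscr E(f)+C\delta\|f\|_{C^2}^2.\tag{5.4}$$

The copies of $U_0$ form an open set $U$ on which $\Psi$ is locally affine of rank at most $r$. It satisfies $L^2|\Omega\setminus U|\le3\delta$.

*Step 4: collapsing the remainder.* Choose an open set $U_1$ with closure in $U$ and $L^2|\Omega\setminus U_1|\le4\delta$. Choose a smooth $\chi:\Omega\to[0,1]$ that equals $1$ on $U_1$ and has compact support in $U$. Tile $\Omega$ by a grid of closed cubes of side $2\ell$. Take $\ell\le\delta$ so small that:

- $\ell|\nabla\chi|\le1$;
- the cubes that meet the support of $\chi$ form a compact set $U_2\subset U$;
- the cubes that meet $\Omega\setminus U_1$ have total measure at most $5\delta/L^2$.

In the cube with center $z$, write $x=z+\ell y$ with $y\in[-1,1]^d$. Let $y^*$ be the $(d-r)$-th largest of $|y_1|,\dots,|y_d|$. For $y^*>0$ define

$$\Upsilon(x)=z+\ell\,\operatorname{clip}\Big(\frac y{\max(y^*,\chi(x))}\Big),$$

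where clip truncates each coordinate to $[-1,1]$. The denominator is at most $1$, so the definitions agree on common faces. The map $\Upsilon$ sends each cube into itself and is the identity where $\chi=1$. Where $\chi=0$, at least $d-r$ coordinates are sent to $\pm1$, so that $\Upsilon(x)$ lies in the $r$-dimensional skeleton of the grid.

The local Lipschitz constant of $\Upsilon$ is at most $C/y^*$. The set $\{y^*\le s\}$ fills a fraction at most $Cs^{r+1}$ of each cube, and $r+1\ge3$. Hence the mean of $(y^*)^{-2}$ over a cube is bounded by a constant. Almost every coordinate line misses $\{y^*=0\}$. It follows that $\Xi=\Psi\circ\Upsilon$ has the form $x+\psi(x)$ with $\psi\in H^1$ and $|\psi|\le C\delta$.

On cubes contained in $U_1$ we have $\Xi=\Psi$. The other cubes contribute at most $CL^2(\delta/L^2)\|f\|_{C^1}^2$ to $\mathscr E(f\circ\Xi)$. With (5.4), this proves (ii).

Finally, the values of $\Xi$ lie in the union of $\Psi(U_2)$ and the image of the skeleton under $\Psi$. By compactness, $\Psi(U_2)$ lies in finitely many bounded pieces of $r$-dimensional planes. The other set is a Lipschitz image of finitely many $r$-dimensional cubes. This proves (i). □

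### 5.2. From the map to the bins.

*Proof of theorem 2.* Put $M'=\min(M,\tau^{-r/2-1/4})$, so that $M'\tau^{r/2}\to\infty$. Let $\delta\to0$ so slowly that $C_\delta\le(M'\tau^{r/2})^{1/2}$ for large $n$. Set $1/h=\lfloor(M'/C_\delta)^{1/r}\rfloor$. Then $h^2/\tau\to0$.

As bins we take the preimages under $\Xi$ of the cubes of mesh $h$, discarding null sets. There are at most $M'$ of them, and their diameters are at most $C(\delta+h)$.

Fix $k$ and let $f\in\operatorname{span}(\phi_1,\dots,\phi_k)$ with $\|f\|=1$. Let $\tilde f(x)$ be the value of $f$ at the center of the cube containing $\Xi(x)$. This step function depends linearly on $f$. Uniformly in $f$, we have $\|\tilde f-f\|\to0$ and $\|\tilde f-f\circ\Xi\|=O(h)$. By (2.3a) and lemma 6,

$$\mathscr E_\tau(\tilde f)^{1/2}\le\mathscr E(f\circ\Xi)^{1/2}+O(h/\sqrt\tau)\le(\kappa_r|\lambda_k|)^{1/2}+o(1).$$

The min-max principle gives $\limsup e_k\le\kappa_r|\lambda_k|$.

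Now take any convergent subsequence that satisfies (2.5). We claim that

$$\kappa_r\mathscr E(u_k)\le|\lambda_k^\infty|\le\kappa_r|\lambda_k|\qquad\text{for all }k.\tag{5.5}$$

The second inequality was just shown. For $r=d$ the first was noted after (2.5). For $r\le d-1$ we have $M'\tau^{(r+1)/2}\to0$, so theorem 1 applies. By the second inequality, (3.2) must be an equality, and (4.8) gives the first inequality.

The $u_k$ are therefore orthonormal with $\mathscr E(u_k)\le|\lambda_k|$. By induction on $k$ and Rayleigh's principle, $u_k$ is an eigenfunction with eigenvalue $\lambda_k$. Thus equality holds throughout (5.5). Every subsequence has a further subsequence of this kind, so (3.3) follows. □

## 6. Implications for statistical inference.

### 6.1. The inferred drift and diffusion.

Let $\mathscr L(\alpha)$ be a family of second-order operators with smooth coefficients, linear in $\alpha\in\mathbb R^p$, and suppose that $\mathscr L=\mathscr L(\alpha_*)$. Fix finitely many smooth test functions $f_i$. With infinite data and unit weights, the binning objective function of [5] is

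$$E^b(\alpha)=\sum_{k\le K}\sum_i\big|\langle\phi_k^g,\mathscr L(\alpha)f_i\rangle-\lambda_k^g\langle\phi_k^g,f_i\rangle\big|^2.$$

**COROLLARY 7.** *Assume that $\lambda_K>\lambda_{K+1}$. Assume also that $\alpha=0$ is the only parameter with $\langle\phi_k,\mathscr L(\alpha)f_i\rangle=0$ for all $k\le K$ and all $i$. For the partitions of theorem 2, the minimizer of $E^b$ over $\mathbb R^p$ converges to $\kappa_r\alpha_*$.*

*Proof of corollary 7.* Along subsequences, $\phi_1^g,\dots,\phi_K^g$ converge to an orthonormal eigenbasis of $\operatorname{span}(\phi_1,\dots,\phi_K)$, and $\lambda_k^g\to\kappa_r\lambda_k$. The limiting least squares problem has full rank, and its residual vanishes at $\kappa_r\alpha_*$. Hence the minimizers converge to this point. □

With $r=2$, any $M\gg\tau^{-1}$ thus yields the correct parameters after division by $d-1$. The bins depend on the process only through the matrices $\sigma_j$ in step 3, and each of these may be replaced by a positive multiple. If $a(x)$ is a scalar multiple of the identity, we may take $\sigma_j=I$. The same partitions then serve for all such diffusions.

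### 6.2. Example: Brownian motion on $\mathbb T^d$.

Let $a=I$ and $\rho=1$. The first nontrivial eigenvalue is $-2\pi^2$, with the $2d$ eigenfunctions $\sqrt2\cos2\pi x_i$ and $\sqrt2\sin2\pi x_i$.

First consider $M=m^d$ equal cubes, with $m\ge2$. The transition matrix is a tensor power of a circulant matrix. By Fourier expansion, the nontrivial eigenvalues $\Lambda$ of the latter satisfy

$$1-\Lambda=\sum_{q\equiv j\ (\mathrm{mod}\ m)}\frac{\sin^2(\pi j/m)}{(\pi q/m)^2}\big(1-e^{-2\pi^2q^2\tau}\big),\qquad1\le j\le m-1.$$

Each term with $|q|\le\tau^{-1/2}$ is at least $c\tau$, for an absolute constant $c>0$. If $m\sqrt\tau\le1$, there are at least $1/(m\sqrt\tau)$ such terms, so $|\lambda_2^g|\ge c/(m\sqrt\tau)$. Thus cubes give $\lambda_2^g\to-\infty$ whenever $M\tau^{d/2}\to0$. This includes the whole range in which theorem 2 gives a finite factor with $o(\tau^{-d/2})$ bins.

The example also shows that the lower bound can be seen in the lowest modes. Let $2\le r\le d-1$ and $M\tau^{(r+1)/2}\to0$. Take any convergent sequence of partitions with at most $M$ bins for which $\lambda_{2d+1}^\infty$ is finite and $\phi_2^g,\dots,\phi_{2d+1}^g$ approach the first nontrivial eigenspace. The limits $u_k$ are then an orthonormal basis of that space, so $\sum_{k=2}^{2d+1}\nabla u_k\nabla u_k^T=8\pi^2I$. Summing (4.2) over this basis gives

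$$\sum_{k=2}^{2d+1}|\lambda_k^\infty|\ge4\pi^2\int\operatorname{tr}(\Theta+\delta I)^{-1}dx\ge4\pi^2d\int\det(\Theta+\delta I)^{-1/d}dx.$$

Let $\delta\to0$ and use proposition 5(c). The mean of the first $2d$ nontrivial ratios $\lambda_k^\infty/\lambda_k$ is then at least $\kappa_r$.

## 7. Conclusion.

We determined the smallest bias of the binning method over all partitions with a given number of bins, for smooth, uniformly elliptic, reversible diffusions on the torus with infinite data and $\tau\to0$. The growth of $M$ with dimension that was anticipated in [5] cannot be avoided if all eigenvalues must be correct. It can be avoided if a known common factor is acceptable. Between these two cases, the best factor falls in steps as $M$ passes the scales $\tau^{-r/2}$.

The results have some limitations. The optimal bins are finely layered and need not be connected, and we give no rates of convergence. Sampling error is not considered. We have not determined the best factor at the transitions, where $M\tau^{r/2}$ tends to a positive constant. Nonreversible diffusions are not covered, since the proofs rely on the min-max principle.

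## Appendix A. Proof of proposition 4.

### A.1. Preimages of small balls.

Let $v:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, with $L\ge1$, and let $Q_0$ be a dyadic subcube of $[0,1)^d$. For a dyadic cube $Q$, we write $\ell(Q)$ for its side, $3Q$ for the concentric cube of triple side, and $F_Q$ for the mean of $Dv$ over $Q$. Put

$$\omega(Q,F)=\ell(Q)^{-1}\sup_{x,y\in3Q}|v(x)-v(y)-F(x-y)|.$$

Integration along coordinate lines gives $|F_Q-F|\le\sqrt d\,\omega(Q,F)$. Also $\omega(Q,F')\le\omega(Q,F)+3\sqrt d\,|F-F'|$. Hence $\omega(Q,F_Q)\le C\inf_F\omega(Q,F)$.

Dorronsoro's estimate [8] states that

$$\sum_{Q\subset Q_0}\ell(Q)^{-2}\inf_{A\text{ affine}}\int_{3Q}|v-A|^2dx\le CL^2|Q_0|.$$

The minimizing affine maps have slope at most $CL$. So if $\omega(Q,F_Q)>\eta$, the corresponding term is at least $c(d,L,\eta)|Q|$, by Lipschitz continuity. Therefore

$$\sum\{|Q|:\ Q\subset Q_0,\ \omega(Q,F_Q)>\eta\}\le C(d,L,\eta).\tag{A.1}$$

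Fix $0<\gamma\le1$. Call $Q$ *flat* if $\omega(Q,F_Q)\le\gamma/4$. Call it *degenerate* if it is flat and the $(r+1)$-th largest singular value of $F_Q$ is at most $\gamma$. Let $D$ be the union of the degenerate dyadic subcubes of $Q_0$.

**LEMMA 8.** *For every $\delta>0$ there is a constant $C_*=C_*(d,L,\gamma,\delta)$ with the following property. If $\epsilon\le\ell(Q_0)$ is a power of $1/2$, there is a set $E\subset Q_0\setminus D$ such that $|Q_0\setminus(D\cup E)|\le\delta$ and*

$$|E\cap v^{-1}(\mathcal B)|\le C_*\epsilon^{r+1}\quad\text{for every ball }\mathcal B\text{ of radius }\epsilon.$$

*Proof of lemma 8.* We build a tree $\mathcal T$ of dyadic cubes with root $Q_0$. Cubes of side $\epsilon$ are its leaves. A larger cube $Q\in\mathcal T$ has the following successors.

- If $Q$ is not flat, they are its $2^d$ children.
- If $Q$ is flat, they are the maximal dyadic cubes $R\subsetneq Q$ such that $\ell(R)=\epsilon$ or $\omega(R,F_Q)>\gamma/4$.

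In both cases the successors partition $Q$. We first show that

$$\sum_{Q\in\mathcal T}|Q|\le C_1(d,L,\gamma).\tag{A.2}$$

The root and the leaves contribute at most $2$. Children of cubes that are not flat are controlled by (A.1). Any other $R\in\mathcal T$, with predecessor $Q$, satisfies

$$\omega(R,F_R)>\gamma/8\qquad\text{or}\qquad|F_R-F_Q|>\gamma/(24\sqrt d).$$

The first kind is again controlled by (A.1). For the second, the averages $F_R$ form a martingale along the tree. Orthogonality of its increments gives $\sum_R|F_R-F_Q|^2|R|\le dL^2$. This proves (A.2).

Let $E$ consist of the points $x\in Q_0\setminus D$ that lie in at most $N$ cubes of $\mathcal T$ and satisfy $\operatorname{dist}(x,\partial Q)\ge s\,\ell(Q)$ for each of these cubes. By (A.2),

$$|Q_0\setminus(D\cup E)|\le C_1/N+2dsC_1.$$

We fix $N$ and $0<s<1$ so that the right side is at most $\delta$.

Now let $Z=E\cap v^{-1}(\mathcal B)$ and $m=d-r-1$. We claim that every $Q\in\mathcal T$ that is not a leaf satisfies

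$$\sum\{\ell(R)^m:\ R\text{ a successor of }Q,\ R\cap Z\ne\emptyset\}\le C_2\,\ell(Q)^m,\tag{A.3}$$

with $C_2=C_2(d,\gamma,s)\ge1$. This is clear if $Q$ is not flat or does not meet $Z$.

Otherwise $Q$ is flat and not degenerate. Let $\pi$ be the orthogonal projection onto the span of the last $m$ right singular vectors of $F_Q$. Then

$$|F_Qz|\ge\gamma\,(|z|-|\pi z|)\qquad\text{for all }z.\tag{A.4}$$

Pick a point $x_R\in R\cap Z$ in each successor that meets $Z$. Consider two of them, $R\ne R'$ with $\ell(R)\le\ell(R')$, and put $z=x_R-x_{R'}$. Let $\hat R$ be the smallest dyadic cube that strictly contains $R$ and has $x_{R'}\in3\hat R$. Then $\hat R\subset Q$ and $\ell(\hat R)\le2\ell(R)+2|z|$. By the maximality of $R$ and the flatness of $Q$, we have $\omega(\hat R,F_Q)\le\gamma/4$. Since $|v(x_R)-v(x_{R'})|\le2\epsilon\le2\ell(R)$, it follows that

$$|F_Qz|\le3\ell(R)+\tfrac\gamma2|z|.$$

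Together with (A.4) and the definition of $E$, this gives

$$s\,\ell(R')\le|z|\le2|\pi z|+6\ell(R)/\gamma.\tag{A.5}$$

Attach to each $R$ the $m$-dimensional ball with center $\pi x_R$ and radius $s\,\ell(R)/8$. If the balls of $R$ and $R'$ meet, then $|\pi z|\le s\,\ell(R')/4\le|z|/4$. By (A.5),

$$|z|\le12\,\ell(R)/\gamma,\qquad\ell(R')\le12\,\ell(R)/(\gamma s).$$

The successors are disjoint. So for a given $R$, the number of such $R'$ is bounded in terms of $d$, $\gamma$ and $s$. Taking $R$ to be the smallest cube whose ball contains a given point, we see that the balls have bounded overlap. They all lie in a ball of radius $C\ell(Q)$, and comparing volumes gives (A.3). If $m=0$, all the balls are the same point, and the bound on the overlap is itself (A.3).

By (A.3), the sum of $\ell(Q)^m$ over the cubes of generation $j$ that meet $Z$ is at most $C_2^j$. Every point of $Z$ lies in a leaf of generation less than $N$. Hence $Z$ meets at most $NC_2^N\epsilon^{-m}$ leaves, and $|Z|\le NC_2^N\epsilon^{d-m}=NC_2^N\epsilon^{r+1}$. □

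### A.2. Passing to the limit.

*Proof of proposition 4.* We identify $\Omega$ with the unit cube. Enlarging $\epsilon_n$ by at most a factor $2$, we may assume that it is a power of $1/2$.

By the decomposition lemma [11, lemma 1.2], along a subsequence there are $v_n\in H^1$ such that $|\{v_n\ne w_n\}|\to0$ and the functions $|Dv_n|^2$ are equi-integrable. Then $v_n\rightharpoonup w$ in $H^1$, and $v_n$ also satisfies (4.1). We may assume that all products of two entries of $Dv_n$ converge weakly in $L^1$.

Fix a constant $d\times d$ matrix $A_0$ and put

$$G(F)=(r-1)|FA_0|^2-J(FA_0).$$

By (2.6), $G\ge0$ on matrices of rank at most $r$. Also, $J(FA_0)$ is a linear combination of $2\times2$ minors of $F$. We claim that for every dyadic cube $Q_0$,

$$\liminf_{n\to\infty}\int_{Q_0}G(Dv_n)\,dx\ge0.\tag{A.6}$$

Below, $C$ depends only on $d$ and $A_0$.

By Lipschitz truncation [12, proposition A.1], for each $L\ge1$ and each $n$ there is an $L$-Lipschitz map $v$ such that the subset $R_n=\{v\ne v_n\}$ of the unit cube satisfies

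$$L^2|R_n|\le C\int_{\{|Dv_n|>L/C\}}|Dv_n|^2dx.$$

We extend $v$ to $\mathbb R^d$ with the same Lipschitz constant. By equi-integrability,

$$\Delta(L):=\sup_n\Big(L^2|R_n|+\int_{R_n}|Dv_n|^2dx\Big)\to0\quad\text{as }L\to\infty.$$

Replacing $v_n$ by $v$ changes the integral in (A.6) by at most $C\Delta(L)$.

Let $Q$ be a degenerate cube for $v$, and write $v(x)=F_Qx+z(x)$. Since $G$ is quadratic and $Dz$ has mean zero on $Q$,

$$\int_QG(Dv)\,dx\ge|Q|\,G(F_Q)-\int_QJ(Dz\,A_0)\,dx.$$

The matrix $F_Q$ is within $C\gamma$ of a matrix of rank at most $r$, so $G(F_Q)\ge-CL\gamma$. Each minor of $Dz$ is a divergence:

$$\partial_iz^k\,\partial_jz^l-\partial_jz^k\,\partial_iz^l=\partial_i(z^k\partial_jz^l)-\partial_j(z^k\partial_iz^l).$$

The map $z$ is $CL$-Lipschitz and oscillates by at most $\gamma\ell(Q)/4$ on $3Q$. Subtracting a constant, mollifying and applying the divergence theorem, we find that each minor has integral at most $CL\gamma|Q|$ in absolute value. Summing over the maximal degenerate cubes gives

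$$\int_DG(Dv)\,dx\ge-CL\gamma.$$

On $Q_0\setminus D$ we use $G(Dv)\ge-CL^2$. Lemma 8, applied to each ball of $\Sigma_n$, shows that for large $n$

$$|Q_0\setminus D|\le\delta+C_*M_n\epsilon_n^{r+1}+|\{v_n\notin\Sigma_n\}|+|R_n|.$$

The constant $C_*$ does not depend on $n$, so the two middle terms tend to zero. Hence

$$\liminf_{n\to\infty}\int_{Q_0}G(Dv_n)\,dx\ge-C\big(L\gamma+L^2\delta+\Delta(L)\big).$$

Letting $\gamma,\delta\to0$ and then $L\to\infty$ proves (A.6).

Let $q(x,A_0)$ be the weak $L^1$ limit of $|Dv_nA_0|^2$. It is a quadratic form in $A_0$ with integrable coefficients. Minors of order two are continuous in the sense of distributions under weak $H^1$ convergence, so the weak limit of $J(Dv_nA_0)$ is $J(Dw\,A_0)$. By (A.6) and Lebesgue's differentiation theorem,

$$(r-1)\,q(x,A_0)\ge J(Dw(x)A_0)\quad\text{a.e.}$$

Outside a single null set this holds for all rational $A_0$, and hence for all $A_0$. We take $A_0=\sigma(x)$.

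The function $q(x,\sigma(x))$ is the weak limit of $|Dv_n\,\sigma|^2$. These functions are equi-integrable, and they agree with $|Dw_n\,\sigma|^2$ outside sets of vanishing measure. Therefore $q(x,\sigma(x))\,\mu\le\nu$, which completes the proof. □

## REFERENCES

[1] Aznagulov, M. (2026) How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains. arXiv:2611.27406.

[2] Azzam, J. and Schul, R. (2012) Hard Sard: quantitative implicit function and extension theorems for Lipschitz maps. *Geom. Funct. Anal.*, **22**, 1062-1123.

[3] Bandara, L., Nursultanov, M. and Rowlett, J. (2018) Eigenvalue asymptotics for weighted Laplace equations on rough Riemannian manifolds with boundary. arXiv:1811.08217.

[4] Birman, M.Sh. and Solomyak, M.Z. (1972) Spectral asymptotics of nonsmooth elliptic operators. I. *Trudy Moskov. Mat. Obšč.*, **27**, 3-52.

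[5] Crommelin, D. and Vanden-Eijnden, E. (2011) Diffusion estimation from multiscale data by operator eigenpairs. *Multiscale Model. Simul.*, **9**, 1588-1623.

[6] Darve, E. and Ryu, E. (2013) Computing reaction rates in bio-molecular systems using discrete macro-states. arXiv:1307.0763.

[7] Djurdjevac, N., Sarich, M. and Schütte, Ch. (2012) Estimating the eigenvalue error of Markov state models. *Multiscale Model. Simul.*, **10**, 61-81.

[8] Dorronsoro, J.R. (1985) A characterization of potential spaces. *Proc. Amer. Math. Soc.*, **95**, 21-31.

[9] Faraco, D., Mora-Corral, C. and Oliva, M. (2018) Sobolev homeomorphisms with gradients of low rank via laminates. *Adv. Calc. Var.*, **11**, 111-138.

[10] Federer, H. and Fleming, W.H. (1960) Normal and integral currents. *Ann. of Math.*, **72**, 458-520.

[11] Fonseca, I., Müller, S. and Pedregal, P. (1998) Analysis of concentration and oscillation effects generated by gradients. *SIAM J. Math. Anal.*, **29**, 736-756.

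[12] Friesecke, G., James, R.D. and Müller, S. (2002) A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, **55**, 1461-1506.

[13] Jones, P.W. (1988) Lipschitz and bi-Lipschitz functions. *Rev. Mat. Iberoamericana*, **4**, 115-121.

[14] Kleiner, B., Müller, S., Székelyhidi, L., Jr. and Xie, X. (2024) Rigidity of Euclidean product structure: breakdown for low Sobolev exponents. arXiv:2403.20265.

[15] Lin, F.-H. (1987) A remark on the map $x/|x|$. *C. R. Acad. Sci. Paris Sér. I Math.*, **305**, 529-531.

[16] Liu, Z. and Malý, J. (2016) A strictly convex Sobolev function with null Hessian minors. *Calc. Var. Partial Differential Equations*, **55**, 58.

[17] Sarich, M., Noé, F. and Schütte, Ch. (2010) On the approximation quality of Markov state models. *Multiscale Model. Simul.*, **8**, 1154-1177.

[18] Tartar, L. (1985) Estimations fines des coefficients homogénéisés, in *Ennio De Giorgi Colloquium*, P. Krée (ed.). Boston: Pitman, 168-187.

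[19] Webber, R.J., Thiede, E.H., Dow, D., Dinner, A.R. and Weare, J. (2021) Error bounds for dynamical spectral estimation. *SIAM J. Math. Data Sci.*, **3**, 225-252.
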